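# Optimal Sampling for Stochastic Block Coordinate Descent with Sparse Couplings Follows Volume Growth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study strongly convex composite problems with two kinds of smooth convex terms. There are $n$ dense components, which depend on all $m$ coordinate blocks. There are also sparse components, each coupling at most $k$ blocks, with at most $k$ of them per block. One oracle call returns the partial gradient of one component in one block. We show that the number of calls a block needs is set by the volume of the balls around it, in a metric built from the smoothness constants.

Let $N$ bound $n$, $m$ and the condition number of the dense part. If the dense components share one block smoothness constant and $k=N^{o(1)}$, we determine the oracle complexity for every sparse pattern and all sparse constants, up to a factor $N^{o(1)}\log(1/\epsilon)$. The upper bound comes from a multilevel method that samples both components and patches of blocks. The lower bound holds for all randomized algorithms with bounded queries, when the block dimension is large. On grids, the method can use polynomially fewer calls than both accelerated coordinate descent and accelerated variance reduction. We also give problems in which all blocks have identical smoothness statistics, yet sampling them equally often loses a factor $m^{1/4-o(1)}$.

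**CCS Concepts:** • Theory of computation → Convex optimization; • Computing methodologies → Machine learning

**Keywords:** Stochastic block coordinate descent; Sampling; Oracle complexity

## 1. INTRODUCTION

Let $w=(w_1,\dots,w_m)$ be divided into $m$ blocks. The problem of interest is

$$\min_w\ P(w)=F(w)+\sum_{e\in E}g_e(w)+\frac{\mu}{2}\|w\|^2+R(w),\qquad F=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

The *dense* components $f_i$ may depend on every block. A *sparse* component $g_e$ depends only on a small set $e$ of blocks. The function $R$ is block separable and may be non-smooth. Empirical risk minimization with a smooth graph penalty has this form, as does a data set that mixes dense and sparse instances.

A *call* returns $\nabla_j f_i(w)$ or $\nabla_j g_e(w)$ at a point chosen by the algorithm. This is the operation on which stochastic block coordinate descent is built. Zhang and Gu [22] combined it with variance reduction and asked how the sampling should be chosen. Their probabilities depend on the smoothness constant of each component. Coordinate methods likewise use the smoothness constant of each block [2, 13]. If the constants are arranged in a matrix, with components as rows and blocks as columns, these rules read one row or one column at a time.

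We show that this is not enough, and we identify the missing quantity for (1.1). Let $L_i$ be the block smoothness constant of $f_i$, let $\bar L=n^{-1}\sum_iL_i$, and put $\kappa=\bar L/\mu$. Let $L_{ej}$ be the constant of $g_e$ in block $j$. Join any two blocks $j,j'\in e$ by a link of length $\sqrt{\mu/\min(L_{ej},L_{ej'})}$. Let $B(j,r)$ be the closed ball of radius $r$ in the shortest-path metric. Define

$$\gamma_j=\max\{\gamma>0:\ \kappa\,|B(j,1/\gamma)|\ge\gamma^2\},\qquad U(\gamma)=\{j:\gamma_j\ge\gamma\},$$

$$\bar\gamma=\max\{\gamma>0:\ \kappa\,|U(\gamma)|\ge n\gamma^2\},\qquad \lambda_j=1+\min\{\gamma_j,\bar\gamma\}. \tag{1.2}$$

Suppose that the $L_i$ are equal and that the row and column degrees of the sparse part are subpolynomial. Then, up to a subpolynomial factor and $\log(1/\epsilon)$, the optimal number of calls is

$$\mathcal C=n\sum_{j=1}^m\lambda_j+\sum_{e\in E}\sum_{j\in e}\sqrt{L_{ej}/\mu}. \tag{1.3}$$

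The lower bound needs bounded queries and a large block dimension. The upper bound also holds for unequal $L_i$.

The formula can be read as follows. Under a proximal term of strength $\mu\gamma^2$, the sparse components tie block $j$ only to $B(j,1/\gamma)$. This ball acts as one large block with smoothness $\bar L|B(j,1/\gamma)|$, and it becomes easy once $\gamma$ passes $\gamma_j$. Once $\gamma$ passes $\bar\gamma$, so few hard blocks remain that sampling the components is cheaper. The optimal method therefore samples blocks in one part of the problem and components in another.

**Notation.** Norms are Euclidean and $[m]=\{1,\dots,m\}$. For a set $C$ of blocks, $\nabla_C$ is the gradient restricted to $C$. A function has *block constant* $A$ in block $j$ if its $j$th partial gradient is $A$-Lipschitz in $w_j$ when the other blocks are fixed. The *gap* of a point is its objective value minus the minimum. To *halve* a problem is to return a point whose expected gap is at most half the starting gap. With $k$ the degree bound of Assumption 3.2, we put

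$$N=\max\{n,m,\kappa,k,16\},\qquad K=\Big\lceil\exp\sqrt{\log N\,\log(k\log N)}\,\Big\rceil .$$

## 2. THE PROPOSED ALGORITHM

In this section and in the appendix we divide $P$ by $\mu$, so that $\mu=1$ and $\bar L=\kappa$.

**Covers.** Put $\chi=4\lceil\log_2(2m)\rceil$ and $q=k\chi$. By the sparse cover theorem [3], for each $\rho>0$ there is a family of sets of blocks with three properties:

- every ball of radius $\rho$ lies in some set;
- every set has diameter at most $\chi\rho$;
- every block lies in at most $\chi$ sets.

At level $s=0,1,\dots$, fix such a family with $\rho=6k\chi/K^s$. Call a set $b$ in it *small* if $2\kappa|b|\le K^{2s}$. Let $C_0=[m]$, and let $C_{s+1}$ consist of the blocks of $C_s$ that lie in a set that is not small. The last level $S$ is the first one with $\kappa|C_S|\le nK^{2S}$.

**Level problems.** A level-$s$ problem has the form

$$Q(u,h)=F\Big(y+u+\sum_c h_c\Big)+G(u)+\psi(u)+\sum_c\psi_c(h_c), \tag{2.1}$$

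where $y$ is fixed. We abbreviate the first term to $F(u,h)$, and similarly for $f_i$.

The *core* variable $u$ is supported on $C_s$. For some $\theta\ge1$, the function $G$ is a sum of shifted and rescaled copies $G_e$ of the $g_e$, with block constants $\theta L_{ej}$. The function $\psi$ is block separable and $\nu$-strongly convex, with $\nu=\theta K^{2s}$.

Each *patch* $c$ is a set of blocks with its own variable $h_c$, and was created at some level $s(c)$. Its function $\psi_c$ has the same form as $G+\psi$, with a parameter $\theta_c\ge1$ and modulus

$$\nu_c=\theta_cK^{2s(c)}\ge2\kappa|c|.$$

Problem (1.1) is a level-0 problem without patches.

**Splitting.** The *pieces* at level $s$ are $C_{s+1}$ and the intersections of $C_s$ with the small sets. Give each piece $b$ an increment $d_b$ supported on it. With $T=G+\psi$, the *split problem* at $(u,h)$ is

$$\tilde Q(d,h')=F\Big(u+\sum_bd_b,\,h'\Big)+T(u)+\sum_b\frac{T(u+qd_b)-T(u)}{q}+\sum_c\psi_c(h'_c). \tag{2.2}$$

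It has the form (2.1). Its core is $C_{s+1}$, and the other pieces are new patches. The core and the new patches have parameter $q\theta$ and modulus $q\theta K^{2s}$.

**Sampling.** Consider a problem of the form (2.1), a point $(u,h)$, an auxiliary vector $z$ and a number $\tau\in(0,1]$. Put each patch in a set $J$ independently with probability $\tau$. Write $u(z')=(1-\tau)u+\tau z'$. Keep $h'_c=h_c$ for $c\notin J$, and define

$$M(z',h'_J)=F(u(z'),h')+G(u(z'))+\tau\psi(z')+\sum_{c\in J}\psi_c(h'_c)+\frac\nu2\|z'-z\|^2. \tag{2.3}$$

In the variable $u(z')$, the separable part has modulus at least $\nu/\tau^2$. So for a split problem and $\tau=1/K$, the function $M$ is a level-$(s+1)$ problem.

**Algorithm 1** HALVE$(s,Q,x)$

1. If $s=S$, return FINISH$(Q,x)$.
2. Repeat $3q$ times:
   - Form the split problem at $x$. Let $(u,h)$ be its point with all increments zero. Set $z\leftarrow u$ and $\tau\leftarrow1/K$.
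   - Repeat $9K$ times:
     - Sample $J$.
     - Starting from $(u,h_J)$, apply HALVE$(s+1,M,\cdot)$ successively $\lceil\log_2(100K^2)\rceil$ times. Call the result $(z^+,h_J^+)$.
     - Set $(u,z,h_J)\leftarrow(u(z^+),z^+,h_J^+)$.
   - Add the increments to the core of $x$, and copy the new values of its patches.
3. Return $x$.

**Algorithm 2** FINISH$(Q,x^0)$

1. Set $(u,h)\leftarrow x^0$, $z\leftarrow u$ and $C\leftarrow C_S$. Set $\tau\leftarrow c_0/n$, where $c_0$ is a small absolute constant. Compute $\nabla_CF(x^0)$.
2. Repeat $\lceil9/\tau\rceil$ times:
   - Sample $J$ and put $v=u(z)$.
   - Starting from $h_J$, reduce the expected gap of $F(v,\cdot)+\sum_{c\in J}\psi_c$ by a factor $\tau^3$, using Lemma A.3. Call the result $h^+_J$, and put $x'=(v,h^+)$.
   - Draw $i$ with probability $L_i/(n\bar L)$, and put
     $$\hat g=\nabla_CF(x^0)+(\bar L/L_i)\big(\nabla_Cf_i(x')-\nabla_Cf_i(x^0)\big).$$
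   - Starting from $u$, reduce the expected gap of
     $$\hat M(z')=\tau\langle\hat g,z'-z\rangle+G(u(z'))+\tau\psi(z')+\tfrac\nu2\|z'-z\|^2$$
     by a factor $\tau^3$, using Lemma A.2. Call the result $z^+$.
   - Set $(u,z,h_J)\leftarrow(u(z^+),z^+,h_J^+)$.
3. Return $(u,h)$.

REMARK 2.1. *Each level multiplies the number of subproblems by roughly $K$, but a patch enters each of them with probability $1/K$. The cost of a block therefore stops growing, apart from overhead, when the block leaves the core.*

## 3. MAIN THEORY

This section states the two bounds and their consequences. The theorems are proved in the appendix.

ASSUMPTION 3.1 (DENSE COMPONENTS). *Each $f_i$ is convex and differentiable, with block constant $L_i>0$ in every block.*

ASSUMPTION 3.2 (SPARSE COMPONENTS). *Each $g_e$ is convex and differentiable, depends only on the blocks in $e$, and has block constants $L_{ej}>0$. For some $k\ge1$, each $e$ contains at most $k$ blocks and each block lies in at most $k$ of the sets $e$.*

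ASSUMPTION 3.3 (REGULARIZATION). *We have $\mu>0$ and $R(w)=\sum_jr_j(w_j)$. Each $r_j$ is proper, closed and convex, and its proximal mapping is available at no cost.*

The algorithm knows the sets $e$ and all the constants.

THEOREM 3.4. *Suppose that Assumptions 3.1–3.3 hold, $P(w^{(0)})<\infty$ and $\epsilon\le1/2$. Applying Algorithm 1 successively $\lceil\log_2(1/\epsilon)\rceil$ times gives a point $w$ with*

$$\mathbb E P(w)-\min P\le\epsilon\,\big(P(w^{(0)})-\min P\big).$$

*The expected number of calls in block $j$ is at most*

$$K^{O(1)}\Big(n\lambda_j+\sum_{e\ni j}\sqrt{L_{ej}/\mu}\Big)\log\frac1\epsilon .$$

*In particular, the expected total is at most $K^{O(1)}\,\mathcal C\log(1/\epsilon)$.*

Call a randomized algorithm *bounded* if, for each bound on the partial gradients at the origin, its number of calls and the norms of its queries and output have finite bounds that do not depend on the block dimension. No linear-span condition is imposed.

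THEOREM 3.5. *Fix $n,m,\mu,E$ and the $L_{ej}$, and let $L_1=\dots=L_n$. Suppose that a bounded algorithm, started at $0$, halves every problem with these parameters and $R=0$, in every block dimension. Then there is a distribution over such problems on which it makes $\Omega(\mathcal C/\log N)$ calls in expectation.*

*Moreover, for each $\gamma\in[1,\bar\gamma]$ there is a distribution on which it makes at least $n\gamma|U(\gamma)|/1200$ expected calls to dense components in the blocks of $U(\gamma)$. This holds however many sparse calls it makes.*

REMARK 3.6. *If $k=N^{o(1)}$, then $K=N^{o(1)}$, and for equal $L_i$ the theorems match up to $N^{o(1)}\log(1/\epsilon)$. We do not claim tightness for unequal $L_i$ or for polynomially large $k$. The bounds count oracle calls, not arithmetic operations.*

COROLLARY 3.7. *For infinitely many $m$ there are parameters with $k=3$, all $L_i$ equal, all $L_{ej}$ equal, and every block in exactly three sparse components, for which:*

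- *every problem can be halved with $m^{11/8+o(1)}$ expected calls;*
- *an algorithm as in Theorem 3.5 that makes the same expected number of dense calls in every block needs $\Omega(m^{13/8})$ calls.*

All columns of this smoothness matrix contain the same entries. So no rule that assigns a block its probability from the entries of its column can be near-optimal.

COROLLARY 3.8. *Let the sets $e$ be the edges of a $D$-dimensional torus with $m$ vertices, where $D$ is fixed. Let $L_{ej}/\mu=a^2\ge\kappa\ge1$. Then*

$$\mathcal C=\Theta\Big(nm\Big[1+\min\Big\{\kappa^{\frac1{D+2}}a^{\frac D{D+2}},\ \sqrt{\kappa m/n}\Big\}\Big]+ma\Big).$$

## 4. EVALUATION

We report no experiments. Instead we evaluate (1.3) on explicit families and compare it with earlier guarantees.

### 4.1 Grids, Cliques and Expanders

On the torus, $|B(j,1/\gamma)|=\Theta(\min\{m,(1+a/\gamma)^D\})$. Hence

$$\gamma_j=\Theta\big(\min\{\sqrt{\kappa m},\ \kappa^{1/(D+2)}a^{D/(D+2)}\}\big).$$

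All $\gamma_j$ are equal, so $\bar\gamma=\min\{\gamma_j,\sqrt{\kappa m/n}\}$. This proves Corollary 3.8.

Two earlier guarantees apply to a regular graph of bounded degree with $L_{ej}/\mu=a^2$. Up to logarithms:

- Accelerated coordinate descent [2, 16] uses $nm(1+\sqrt{\kappa+a^2})$ calls.
- Accelerated variance reduction [1] uses $nm(1+\sqrt{\kappa m/n})$ dense calls, even if the sparse terms are handled by a free proximal mapping.

Table 1 compares these with the optimum.

**Table 1: Calls needed when $n=\kappa=m^{1/3}$ and $a=\sqrt m$, omitting $m^{o(1)}$ factors.**

| Coupling graph | $\lambda_j$ | Optimal | Better earlier bound |
|---|---|---|---|
| Disjoint 4-cliques | $m^{1/6}$ | $m^{3/2}$ | $m^{11/6}$ |
| Cycle | $m^{5/18}$ | $m^{29/18}$ | $m^{11/6}$ |
| Two-dimensional torus | $m^{1/3}$ | $m^{5/3}$ | $m^{11/6}$ |
| Cubic expander | $m^{1/2}$ | $m^{11/6}$ | $m^{11/6}$ |

### 4.2 Blocks That Look Alike

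To prove Corollary 3.7, take $n=\kappa=m^{1/4}$ and $m_0=m^{3/4}$. Let the coupling graph be the disjoint union of 4-cliques and one cubic graph with $m_0$ vertices and diameter $d=O(\log m)$. Set $L_{ej}/\mu=m_0d^2$.

In the large component, $\gamma_j\ge\sqrt{m_0}$. In the cliques, $\gamma_j\le2\sqrt n$. For large $m$ it follows that $\bar\gamma=\sqrt{m_0}$, and that $U(\bar\gamma)$ is the large component. Thus

$$\mathcal C=O\big(nm\sqrt n+nm_0^{3/2}+md\sqrt{m_0}\big)=m^{11/8+o(1)}.$$

By Theorem 3.5, the blocks of the large component need $\Omega(n\sqrt{m_0})$ dense calls on average. Giving this number to every block costs $\Omega(nm\sqrt{m_0})=\Omega(m^{13/8})$.

## 5. RELATED WORK

One line of research samples either blocks or components. Randomized coordinate descent [13] has accelerated versions with non-uniform sampling [2, 16]. Variance reduction [8] has versions with importance sampling [21] and acceleration [1]. Csiba and Richtárik [4] compare the primal and dual approaches. When $E$ is empty, (1.3) reduces to the better of the two bounds in Section 4.1.

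A second line samples both [9, 17, 22, 23]. Its guarantees use row, column or global smoothness constants, and assume a separable regularizer. The closest work on non-separable terms includes the primal-dual coordinate method of Fercoq and Bianchi [5] and the accelerated method of Hanzely, Kovalev and Richtárik [7]. The latter allows a general proximal term and uses the smoothness matrix of the full function. We know of no earlier published bound for (1.1) in terms of volume growth.

Our algorithm draws on several known ideas:

- The majorant (2.2) and its analysis by a partition of unity come from additive Schwarz methods [15, 19].
- The step (2.3) is an implicit variant of accelerated proximal coordinate descent [6], combined with the proximal acceleration of Catalyst [11].
- The alternation of sparsification and recursion follows Laplacian solvers [18].
- The estimator in Algorithm 2 is that of [8, 21].

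The new part is their combination, which charges each block only up to its own scale.

For lower bounds, we use Nesterov's chain [12] and the dead zones and random directions of Woodworth and Srebro [20]. Recent block-oracle lower bounds for saddle-point problems are stated in linear-span models [10, 14]. Our instance replaces the chain by a tree indexed by sequences of calls. It uses the sparse components to spread each new direction over a ball, where the dense components read it with a large coefficient.

## 6. CONCLUSION

For equally smooth dense components and a sparse part of subpolynomial degree, we determined the partial-gradient complexity of (1.1) up to $N^{o(1)}\log(1/\epsilon)$, for bounded algorithms and large blocks. The right sampling rate of a block depends on volume growth around it, and cannot be read from its own smoothness constants.

We have not characterized arbitrary smoothness matrices. Sparse parts of large degree and non-uniform dense parts remain open. So does the question of whether the subpolynomial overhead can be removed.

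## APPENDIX

## A. PROOF OF THE MAIN THEORY

### A.1 The Upper Bound

Put $a_j=(\sum_{e\ni j}L_{ej})^{1/2}$. Every separable function that occurs below is obtained from the $r_j$ by shifts, rescalings and the addition of quadratics. Its proximal mapping is therefore available.

LEMMA A.1. *Let $f$ be convex with block constants $A_j$, and let $v$ be supported on $C$. Then*

$$f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\frac{|C|}2\sum_{j\in C}A_j\|v_j\|^2 .$$

*If all $A_j$ equal $A$, then also*

$$\|\nabla_Cf(w)-\nabla_Cf(w')\|^2\le2A|C|\,\big[f(w)-f(w')-\langle\nabla f(w'),w-w'\rang\big].$$

*Proof.* The point $w+v$ is the average of the points $w+|C|v_j$, which gives the first claim. For the second, apply the first to $f-\langle\nabla f(w'),\cdot\rangle$, which is minimized at $w'$, and optimize over $v$. □

LEMMA A.2. *Let $G$ be convex with block constants $A_j$, and let $\psi$ be block separable and $\nu$-strongly convex. Then $G+\psi$ can be halved with $O(1+\sqrt{A_j/\nu})$ expected partial gradients of $G$ in each block $j$.*

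*Proof.* Qu and Richtárik [16] analyze an accelerated proximal coordinate method that samples block $j$ with probability $p_j$. With $p=\min_jp_j$, its expected gap after $t$ steps is at most

$$\frac{4}{((t-1)p+2)^2}\Big[\mathrm{gap}(x^0)+\frac{p^2}2\sum_j\frac{A_j}{p_j^2}\|x^0_j-x^*_j\|^2\Big].$$

Take $p_j=(1+\sqrt{A_j/\nu})/\Sigma$, where $\Sigma$ normalizes the probabilities. The bracket is then at most $2p^2\Sigma^2\,\mathrm{gap}(x^0)$, so $t=O(\Sigma)$ suffices. □

LEMMA A.3. *If the core and the patches outside $J$ are fixed, then (2.1) can be halved with $O(1)$ expected visits to each patch in $J$. A visit to $c$ costs $n+O(k(1+a_j/K^{s(c)}))$ expected calls in each block $j\in c$.*

*Proof.* Choose $c\in J$ uniformly. Starting from $d=0$, use Lemma A.2 to halve

$$d\mapsto\langle\nabla_cF,d\rangle+\frac{\nu_c}4\|d\|^2+\psi_c(h_c+d)-\psi_c(h_c).$$

Since $\kappa|c|\le\nu_c/2$, this function majorizes the change in the objective. Let $\hat h$ be the minimizer of the restricted problem. The values at $d=\hat h_c-h_c$ sum over $c$ to at most

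$$-\mathrm{gap}+\sum_c\frac{\nu_c}4\|\hat h_c-h_c\|^2\le-\frac12\mathrm{gap}.$$

So each visit multiplies the expected gap by at most $1-1/(4|J|)$. □

The next lemma shows that splitting loses little.

LEMMA A.4. *Halving the split problem (2.2) multiplies the expected gap of $Q$ by at most $1-1/(4q)$.*

*Proof.* Each term of $T$ is affected by at most $q$ increments. By convexity, $\tilde Q(d,h')\ge Q(u+\sum_bd_b,h')$, with equality at $d=0$. It therefore suffices to show

$$\min\tilde Q\le Q(u,h)-\mathrm{gap}(u,h)/(2q).$$

For each set $b$ of the cover, let $\phi_b(j)=\min\{1,\mathrm{dist}(j,[m]\setminus b)/\rho\}$. Then $\sum_b\phi_b\ge1$. Put $\eta_b=\phi_b/\sum_{b'}\phi_{b'}$, and merge the functions of the sets that are not small by adding them. The resulting functions are indexed by the pieces and sum to one. Each $\phi_b$ is $1/\rho$-Lipschitz, and each block lies in at most $\chi$ sets, so

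$$\sum_b|\eta_b(j)-\eta_b(j')|\le4\chi\,\mathrm{dist}(j,j')/\rho. \tag{A.1}$$

Let $(u^*,h^*)$ minimize $Q$, and put $d=u^*-u$. Fix $e$, and let $j_e\in e$ maximize $L_{ej}$. Then $\mathrm{dist}(j,j_e)\le L_{ej}^{-1/2}$ for all $j\in e$.

Put $\delta_b(j)=\eta_b(j)-\eta_b(j_e)$. The point $u+\frac12\eta_bd$ is the midpoint of $u+\eta_b(j_e)d$ and $u+\delta_bd$. Use convexity at the first point and Lemma A.1 at the second. Since $\sum_b\delta_b=0$, the linear terms cancel, and

$$\sum_b\big[G_e(u+\tfrac12\eta_bd)-G_e(u)\big]\le\tfrac12\big[G_e(u^*)-G_e(u)\big]+\frac{k\theta}4\sum_{j\in e}L_{ej}\sum_b\delta_b(j)^2\|d_j\|^2 .$$

By (A.1), the last terms sum over $e$ to at most $4k^2\chi^2\theta\rho^{-2}\|d\|^2=\frac\nu9\|d\|^2$. Strong convexity, applied block by block, gives

$$\sum_b\big[\psi(u+\tfrac12\eta_bd)-\psi(u)\big]\le\tfrac12\big[\psi(u^*)-\psi(u)\big]-\tfrac\nu8\|d\|^2,$$

which absorbs this error.

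Now take $d_b=\eta_bd/(2q)$ and $h'=h+(h^*-h)/(2q)$. The two displays bound the $T$ terms of (2.2). Convexity bounds $F$ and the $\psi_c$. Together they give the claim. □

We now analyze the sampling step for a problem of the form (2.1), with minimizer $x^*=(u^*,h^*)$. Moving linear terms between the smooth part and the functions $\psi,\psi_c$ changes the subproblems of both algorithms only by constants. We may therefore assume that $G$, $\psi$, each $\psi_c$ and each $f_i$ attain their minimum value $0$ at $x^*$. In particular,

$$\psi(u)\ge\tfrac\nu2\|u-u^*\|^2,\qquad \psi_c(h_c)\ge\tfrac{\nu_c}2\|h_c-h_c^*\|^2 .$$

Put $\nu^+=(1+\tau/2)\nu$ and

$$V=Q(u,h)+\frac{\nu^+}2\|z-u^*\|^2 .$$

Then $\|u-z\|^2\le4V/\nu$. The initial value $V_0$, at which $z=u$, is at most $5/2$ times the initial gap. Let $M_0$ denote (2.3) without its last term. Expectations below are conditional on the current state.

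LEMMA A.5. *If*

$$\mathbb E\Big[M_0(z^+,h_J^+)+\frac{\nu^+}2\|z^+-u^*\|^2\Big]\le\mathbb E\,M(u^*,h^*_J)+\Delta, \tag{A.2}$$

*then $\mathbb EV^+\le(1-\tau/3)V+\Delta$.*

*Proof.* Convexity of $\psi$ gives

$$Q(u(z^+),h^+)\le M_0(z^+,h_J^+)+(1-\tau)\psi(u)+\sum_{c\notin J}\psi_c(h_c).$$

In $M(u^*,h_J^*)$, the argument of $F+G$ has mean $(1-\tau)(u,h)+\tau x^*$. Its fluctuations are independent across patches. Add them one at a time, using Lemma A.1. Patch $c$ contributes at most

$$\tfrac12\tau\kappa|c|\,\|h_c-h_c^*\|^2\le\tfrac\tau2\psi_c(h_c).$$

Hence

$$\mathbb E\,M(u^*,h_J^*)\le(1-\tau)\big[F(u,h)+G(u)\big]+\frac\tau2\sum_c\psi_c(h_c)+\frac\nu2\|z-u^*\|^2 .$$

It follows that $\mathbb EV^+\le(1-\tau/2)Q(u,h)+\frac\nu2\|z-u^*\|^2+\Delta$. Finally, $\nu\le(1-\tau/3)\nu^+$. □

We also use the following fact. Suppose that $\mathcal M(\xi)-\frac{(1+\tau)\nu}2\|\xi_z\|^2$ is convex, where $\xi_z$ is the $z$-part of $\xi$. If $\xi$ has gap $\varepsilon$ for $\mathcal M$, then for every $\zeta$,

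$$\mathcal M(\xi)+\frac{\nu^+}2\|\xi_z-\zeta_z\|^2\le\mathcal M(\zeta)+\frac{4\varepsilon}\tau. \tag{A.3}$$

To see this, compare $\xi$ with $(1-\tau/4)\xi+(\tau/4)\zeta$, and use $(1+\tau)(1-\tau/4)\ge1+\tau/2$.

LEMMA A.6. *Algorithm 2 halves every level-$S$ problem.*

*Proof.* At this level $\kappa|C|\le n\nu$. We verify (A.2).

*The patch step.* By Lemma A.1,

$$F(v,h)\le2F(u,h)+n\nu\tau^2\|z-u\|^2 .$$

So the patch subproblem starts at a value of at most $3V$. Let $W$ be its final value and $\varepsilon_1$ its final gap. Then $\mathbb EW\le3V$ and $\mathbb E\varepsilon_1\le3\tau^3V$.

Let $\hat h$ be its exact minimizer. Put $g=\nabla_CF(x')$ and $g_0=\nabla_CF(v,\hat h)$. By the optimality of $\hat h$, the Bregman divergence of $F$ from $(v,\hat h)$ to $x'$ is at most $\varepsilon_1$. Lemma A.1 then gives $\|g-g_0\|^2\le2n\nu\varepsilon_1$.

Optimality and convexity also give, for all $u'$ and $h'_J$,

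$$F(u',h')+\sum_{c\in J}\psi_c(h'_c)\ge W-\varepsilon_1+\langle g_0,u'-v\rangle. \tag{A.4}$$

*The estimator.* We have $\mathbb E_i\hat g=g$. By Lemma A.1, $\|g\|^2\le2n\nu W$ and

$$\mathbb E_i\|\hat g-g\|^2\le4\kappa|C|\big(F(x')+F(x^0)\big)\le4n\nu(W+V_0). \tag{A.5}$$

*The core step.* The initial gap of $\hat M$ is at most $\tau^2\|\hat g\|^2/\nu+5V$. Its final gap $\varepsilon_2$ therefore satisfies $\mathbb E\varepsilon_2=O(\tau^3)(V+V_0)$.

Since $\kappa|C|\tau^2\le\nu/2$, Lemma A.1 and Young's inequality give

$$M_0(z^+,h_J^+)\le W+\hat M(z^+)+\frac{\tau^2}\nu\|\hat g-g\|^2 .$$

By (A.3),

$$\hat M(z^+)+\frac{\nu^+}2\|z^+-u^*\|^2\le\hat M(u^*)+\frac{4\varepsilon_2}\tau .$$

Apply (A.4) with $u'=u(u^*)$ and $h'_J=h^*_J$. Since $\|z-u^*\|^2\le2V/\nu$, we obtain

$$W+\mathbb E_i\hat M(u^*)\le M(u^*,h_J^*)+\varepsilon_1+2\tau\sqrt{n\varepsilon_1V}.$$

These three inequalities and (A.5) prove (A.2) with $\Delta=O(n\tau^2)(V+V_0)$. For small $c_0$, this is at most $\tau(V+V_0)/100$.

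By Lemma A.5, the final expected value of $V$ is at most $(e^{-2.8}+1/32)V_0$. This is less than half the initial gap. □

PROOF OF THEOREM 3.4. *Correctness.* We use downward induction on $s$. Lemma A.6 covers $s=S$.

For $s<S$, the subproblem $M$ is nonnegative and starts at a value of at most $3V$. The recursive calls reduce its expected gap to at most $3\tau^2V/100$. By (A.3), inequality (A.2) holds with $\Delta=0.12\,\tau V$.

Thus $V$ contracts in expectation by a factor $1-\tau/5$, and $9K$ steps halve the split problem. By Lemma A.4, $3q$ rounds halve $Q$.

*Cost.* All calls are made inside FINISH. By Lemmas A.2 and A.3, one run of FINISH costs in expectation:

- $O(k\log N)\,(n+a_j/K^S)$ calls in each core block $j$;
- $O(k\log N)\,(n+a_j/K^{s(c)})$ calls in each block $j$ of each patch $c$ present.

Each run of HALVE below level $S$ makes at most $\beta K$ recursive calls, where $\beta=O(q\log K)$. Each patch enters each of these calls with probability $1/K$.

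FINISH therefore runs at most $\beta^SK^S$ times. A given piece created at level $s$ is present in at most $\beta^SK^s$ of these runs, in expectation. A block lies in at most $\chi$ pieces at each level. So the expected number of calls in block $j$ is at most

$$O(k\chi\log N)\,\beta^S\sum_{s\le S:\ j\in C_s}(nK^s+a_j). \tag{A.6}$$

It remains to bound $K^s$. Put $\Lambda=6k\chi^2$. If $j\in C_{s+1}$, then $B(j,\Lambda/K^s)$ contains a set that is not small. Hence $C_{s+1}\subseteq U(K^s/\Lambda)$.

Let $2\le s\le S$ and $j\in C_s$. Then

$$j\in C_{s-1}\subseteq U(K^{s-2}/\Lambda),\qquad \kappa|C_{s-1}|>nK^{2s-2}.$$

By (1.2), $K^{s-2}/\Lambda\le\min\{\gamma_j,\bar\gamma\}$. So $K^s\le K^2\Lambda\lambda_j$, and this bound is trivial for $s\le1$.

Finally, $S\le1+\log_KN$ and $\log\beta=O(\log(k\log N))$. Hence $\beta^S=K^{O(1)}$. Substituting in (A.6) proves the theorem. □

### A.2 The Lower Bound

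Fix $\gamma\in[1,\bar\gamma]$. Put $U=U(\gamma)$, $H=\lceil\gamma\rceil$ and $B_j=B(j,1/\gamma)$. By (1.2),

$$\gamma^2\le\kappa|B_j|\quad(j\in U),\qquad n\gamma^2\le\kappa|U|. \tag{A.7}$$

**Variables.** A *variable* of mass $\mathsf m$ in block $j$ is a linear function $t=\langle v,w_j\rangle/\sqrt{\mathsf m}$. Its *direction* $v$ is a uniformly random unit vector in a $d_0$-dimensional subspace reserved for that variable. These subspaces are orthogonal, and the directions are independent.

Consider words over the alphabet $[n]\times U$, which has $N_0=n|U|$ letters. A word $\omega$ of length between $1$ and $H$ has weight $\pi_\omega=N_0^{-|\omega|}$. If $\omega$ ends in $(i,j)$, give it the following variables.

- A *root* $t_\omega$ of mass $\pi_\omega$ in block $j$.
- For each $j'\in B_j$, a separate chain of variables along a fixed shortest path from $j$ to $j'$.

In such a chain, let the link lengths be $\ell_1,\dots,\ell_p$. Put $t_0=t_\omega$, and introduce new variables $t_1,\dots,t_p$ in the successive blocks of the path. For $0<l<p$, the mass of $t_l$ is $\pi_\omega\gamma(\ell_l+\ell_{l+1})/|B_j|$. If $p\ge1$, the mass of $t_p$ is $\pi_\omega/|B_j|$.

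Let $\bar t_\omega$ be the average of the $|B_j|$ endpoints $t_p$. Each path has length at most $1/\gamma$, so the variables of $\omega$ have total mass at most $4\pi_\omega$. For words longer than $H$, set $t_\omega=0$.

**Components.** Let $\sigma(x)=\frac12(|x|-\delta)_+^2$, where $\delta>0$ is small. For each link of each chain, add the term

$$\frac{\pi_\omega\gamma}{|B_j|\,\ell_l}\,\sigma(t_{l-1}-t_l)$$

to the sparse component that defines this link. The dense components are

$$f_i=-\frac\gamma{|U|}\sum_{j\in U}t_{(i,j)}+\sum_\omega\frac{\pi_\omega\gamma^2}4\,\sigma\Big(\bar t_\omega-\frac1{|U|}\sum_{j\in U}t_{\omega(i,j)}\Big).$$

We say that the chain terms of $\omega$, and its summand in each $f_i$, *belong* to $\omega$.

LEMMA A.7. *These components satisfy Assumptions 3.1 and 3.2, and $\min P\le-\gamma/20$.*

*Proof.* The function $\sigma$ is convex, with a 1-Lipschitz derivative.

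Each sparse term contains one variable in each of its two blocks. So it suffices to bound the curvature along each direction. A link of $g_e$ that meets block $j$ has $\ell^{-2}\le L_{ej}$ and $\gamma\le1/\ell$. The curvature of $g_e$ is therefore:

- at most $1/(\ell_l\ell_{l+1})\le L_{ej}$ along an interior direction, if both adjacent links belong to $g_e$;
- at most $\ell^{-2}\le L_{ej}$ along an interior direction, if only one does;
- at most $\gamma/\ell\le L_{ej}$ along an endpoint, or along a root after averaging over the chains.

In a term of $f_i$, the curvature along one direction is at most $\gamma^2/(4|B_j|)$ for an endpoint of $\omega$. It is $n\gamma^2/(4|U|)$ for the root of a word $\omega(i,j)$. By (A.7), both are at most $\kappa/4$.

Each such term involves at most two directions per block, and each direction occurs in at most two such terms of $f_i$. By Cauchy–Schwarz, the block constant is at most $\kappa$.

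Finally, take $w$ in the span of the directions, with every variable of a word of length $l$ equal to $(H+1-l)/(10H)$. The chain terms vanish, and

$$P(w)\le-\frac\gamma{10}+\frac{\gamma^2}{800H}+\frac{2H}{100}\le-\frac\gamma{20}.\qquad\square$$

Record the dense calls $(i,j)$ with $j\in U$, in order. Call a word *reached* once it is a subsequence of this record. The set $\mathcal R$ of reached words is closed under taking prefixes. Write $\pi(\mathcal R)$ for its total weight.

LEMMA A.8. *After $T$ recorded calls, $\pi(\mathcal R)\le11T/N_0$. If every variable of every unreached word has absolute value at most $\delta/2$ at $w$, then*

$$P(w)\ge-\tfrac52\pi(\mathcal R)-\gamma Hm\delta .$$

*Proof.* At most $\binom Tl$ words of length $l$ are reached. With $x=eT/N_0$,

$$\pi(\mathcal R)\le\sum_{l\ge1}\min\{1,(x/l)^l\}\le2x+\sum_{l\ge1}x\,2^{1-l}=4x.$$

This proves the first claim.

For the second, put $\Gamma_\omega=t_\omega-N_0^{-1}\sum_at_{\omega a}$, where $a$ ranges over the letters. By telescoping, the linear part of $P$ equals $-\gamma\sum_\omega\pi_\omega\Gamma_\omega$. An unreached word has $|\Gamma_\omega|\le\delta$.

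For a reached word, $\Gamma_\omega$ is the sum of two parts:

- the differences $t_{l-1}-t_l$ over its chains, each with weight $1/|B_j|$;
- the arguments of its $n$ dense terms, each with weight $1/n$.

Apply the inequality $A\sigma(x)-\phi x\ge-\phi^2/(2A)-\delta\phi$, valid for $A,\phi>0$, to each term of $P$ belonging to $\omega$.

A chain link loses at most $\gamma\pi_\omega\ell_l/(2|B_j|)$, and these losses sum to at most $\pi_\omega/2$. Each dense term loses at most $2\pi_\omega/n$. The losses proportional to $\delta$ sum to at most $\gamma\pi_\omega m\delta$.

Now sum over all words, whose total weight is $H$. □

PROOF OF THEOREM 3.5. Consider an auxiliary oracle that omits every term belonging to a word that was unreached before the current call.

Under this oracle, a direction of $\omega$ enters the answers only through its inner products with the queries, until $\omega$ is reached. Indeed, the only retained term that can contain a variable of an unreached word $\omega=\omega'(i,j)$ is the dense term of $\omega'$ in $f_i$, or the linear term if $\omega'$ is empty. This term returns the direction of $t_\omega$ only in response to the call $(i,j)$, and that call reaches $\omega$.

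Let $T_{\max}$ bound the total number of calls. Fix one direction and condition on all other randomness. Consider the queries chosen while its word is unreached, together with the output if the word is never reached. They are chosen adaptively from inner products with this direction only. By rotation invariance, the projection of the direction onto their span has expected squared norm at most $(T_{\max}+1)/d_0$.

The number of directions and their masses do not depend on $d_0$, and neither does the bound on the query norms. Hence, with probability tending to one as $d_0\to\infty$, every unreached variable has absolute value at most $\delta/2$ at every query and at the output.

On this event every omitted term has zero gradient. So the run coincides with the run under the true oracle, and Lemma A.8 applies to the output $w$. On the complementary event we use $P(w)\ge-\frac52H-\gamma Hm\delta$, which is Lemma A.8 with every word reached.

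Taking $\delta$ small and then $d_0$ large, we get

$$\mathbb EP(w)\ge-28\,\mathbb ET/N_0-o(1). \tag{A.8}$$

Since $P(0)=0$, halving and Lemma A.7 require $\mathbb EP(w)\le-\gamma/40$. Therefore $\mathbb ET\ge\gamma N_0/1200$, which is the second assertion of the theorem.

It remains to account for all of $\mathcal C$. We bound three parts separately.

1. We have $\bar\gamma\le\sqrt{\kappa m}\le N$. If $\bar\gamma>1$, then
   $$\sum_j\big(\min\{\gamma_j,\bar\gamma\}-1\big)_+=\int_1^{\bar\gamma}|U(\gamma)|\,d\gamma\le\log N\max_{1\le\gamma\le\bar\gamma}\gamma|U(\gamma)|.$$
   The second assertion thus covers the dense part of $\mathcal C$, apart from $O(nm)$.

2. For each pair $(e,j)$ with $L_{ej}\ge1$, place an independent copy of the construction inside $g_e$ and block $j$. Use one letter, $U=B_j=\{j\}$, and $\gamma=\sqrt{L_{ej}}$, with $L_{ej}$ in the role of $\kappa$. The bounds of Lemma A.7 and (A.8) add over the copies. So $\Omega(\sum\sqrt{L_{ej}})$ calls are needed, where the sum is over these pairs.

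3. Give each of the $nm+\sum_e|e|$ component–block pairs its own direction $v$ and a term $-\langle v,w\rangle$ in $P$. Each direction contributes $-1/2$ to $\min P$. By the same projection argument, a pair that is never called contributes at least $-o(1)$ to $\mathbb EP(w)$. So $\Omega(nm+\sum_e|e|)$ calls are needed.

The largest of the three bounds is $\Omega(\mathcal C/\log N)$. □
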